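# Disturbance rejection in linear multi-agent systems: when minmax is optimal over all lifts of a graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minmax strategy in a graphical game treats an agent's neighbors as adversaries, and is usually regarded as conservative. This article determines what is lost when performance is measured in the worst case over all finite directed lifts of the communication graph. We study local minmax games in which each agent pays a quadratic price, with finite memory, for the signal it sends. For discrete-time linear agents, a linear protocol synchronizes all lifts with a common stability margin and worst-case gain below $\beta$ if and only if it wins these games for some prices. Suppose in addition that the agents are stabilizable, the cost weights are positive definite, the disturbance matrices have full row rank, and messages travel one edge per step. Then the best minmax level equals the best worst-case level of all causal strategies. These may be nonlinear, randomized, and designed separately for each lift with full knowledge of it. The common value is a limit of semidefinite programs, with an explicit error bound. A key step shows that the supremal spectral radius of a matrix pencil is the same over permutation matrices as over unitary matrices.

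## 1 Introduction

Graphical games formulate the synchronization of multi-agent systems (MAS) as a collection of local optimal control problems [1–3]. Their Nash solutions are generally not distributed [4]. The minmax strategy of References [5,6] avoids this difficulty: each agent prepares for the worst actions of its neighbors, and the design equations decouple. Wang, Guay, Wang and Zhang [7] develop this approach for discrete-time MAS with disturbances and propose Q-learning methods for it.

The decoupling raises two questions. The first is when the local solutions control the actual network. This is not automatic, as Section 5.1 shows. The second is how much better the agents could do by cooperating, learning, or knowing the graph. Recent coalitional and compositional designs [8,9] give sufficient conditions for performance, but do not make this comparison.

To compare designs, one must specify what a fully distributed design cannot know. Anonymous agents running a deterministic algorithm cannot distinguish a graph from its lifts, also called covers [10]. A guarantee derived from their information must therefore hold on every lift. We take the worst case over lifts as the performance criterion.

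We also modify the minmax game. The weight that limits an adversarial neighbor becomes a *price* which the real neighbor must pay, and this price may have finite memory. For graphs in which the leader reaches every agent, the results are as follows.

1. **Minmax describes all uniformly synchronizing linear protocols (Theorem 2).** A linear protocol, with or without messages, has a uniform stability margin and worst-case gain below $\beta$ exactly when it wins the local games for some prices.

2. **Minmax with messages is optimal among all strategies (Theorem 3).** Assume stabilizable agents, positive definite weights and disturbance matrices of full row rank. There is a critical level, possibly infinite. Above it, local minmax games give one linear protocol that works on every lift. Below it, there is a finite lift on which every causal strategy communicating one edge per step fails, even one designed for that lift.

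3. **Permutations are as bad as unitaries (Theorem 1).** For any square matrices $M_e$, the supremum of $\rho(\sum_e M_e\otimes P_e)$ over permutation matrices of all sizes equals the scaled small-gain bound.

Quadratic supply rates on edges are used in Reference [11], and Reference [12] gives a converse on acyclic graphs. Scaled small-gain conditions are known to be exact for matrix-valued uncertainties of arbitrary size [13,14]. Our converses need no uncertainty in agents or links, only a different wiring. Approximation of unitary representations of free groups by finite ones is due to Lubotzky and Shalom [15]. It controls norms, but does not by itself control the spectral radius of a non-normal matrix. The closest static analogue of Theorem 2 characterizes scaled diagonal dominance by positivity of all covers [16].

On a fixed graph, optimality of linear strategies under nested information comes from team theory [17–19]. We combine its Gaussian argument with averaging over symmetries and time [20,21] and with the system-level realization of Reference [22]. To our knowledge, Theorem 1 and the equality of values in Theorem 3 are new.

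***Notations:*** The spectral radius is $\rho(\cdot)$, the conjugate transpose is $M^*$, and the pseudoinverse is $M^+$. The symbol $\|\cdot\|$ denotes the Euclidean or $\ell_2$ norm of a signal and the induced norm of an operator. A contraction is a matrix of norm at most one. Bold symbols denote matrices stacked over all agents.

## 2 Preliminaries and problem formulation

### 2.1 Graph theory

Let $\mathcal G$ be a finite directed graph with $N$ nodes. Loops and parallel edges are allowed. An edge $e$ has origin $o(e)$, terminus $t(e)$ and weight $a_e>0$. The edges entering and leaving node $i$ form the sets $\mathcal E_i^-$ and $\mathcal E_i^+$. Given pinning gains $g_i\ge0$, put
$$
c_i=g_i+\sum_{e\in\mathcal E_i^-}a_e,\qquad W_{ij}=\frac1{c_i}\sum_{e:\,j\to i}a_e,\qquad \mathcal L=\operatorname{diag}(c_i)(I-W).
$$

**Assumption 1.** Every node can be reached from a node with $g_i>0$.

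This assumption is in force throughout. It implies $c_i>0$ and $\rho(W)<1$.

A *lift* $\pi$ with $m$ sheets assigns a permutation $\pi_e$ of $\{1,\dots,m\}$ to each edge. Its agents are the pairs $(i,\alpha)$. Agent $(t(e),\alpha)$ listens to $(o(e),\pi_e(\alpha))$ with weight $a_e$, and every copy of $i$ has the model and pinning gain of $i$. Each directed edge is lifted independently, so two-way links need not remain two-way. The graph $\mathcal G$ is the lift with one sheet, and a disjoint union of lifts is a lift.

Write $(P_ef)(\alpha)=f(\pi_e(\alpha))$, and let $W_\pi,\mathcal L_\pi$ be the matrices of the lift. The $(i,j)$ block of $W_\pi^k$ is a nonnegative combination of permutation matrices with total weight $(W^k)_{ij}$. Hence
$$
\|W_\pi^k\|\le\|W^k\|,\qquad \|\mathcal L_\pi^{-1}\|\le\|\mathcal L^{-1}\|. \tag{1}
$$

A directed path $\gamma$ of $\mathcal G$ ending at $i$ lifts uniquely to a path ending at a given copy of $i$. Paths may repeat edges or have length $|\gamma|=0$. For a signal $f$, we write $f_\gamma$ for its value at the start of the lifted path. Thus $f_e$ is the value at the neighbor along $e$. Sheet indices are usually omitted.

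### 2.2 Problem formulation

As in Reference [7], the leader and followers obey
$$
x_{0,k+1}=Ax_{0,k},\qquad x_{i,k+1}=Ax_{i,k}+v_{i,k},\qquad v_i=B_iu_i+E_iw_i .
$$
Each follower measures only $\delta_i=\sum_{e\in\mathcal E_i^-}a_e(x_e-x_i)+g_i(x_0-x_i)$, which satisfies
$$
\delta_{i,k+1}=A\delta_{i,k}-c_iv_{i,k}+\sum_{e\in\mathcal E_i^-}a_ev_{e,k}. \tag{2}
$$
Put $\mathbf L=\mathcal L_\pi\otimes I$ and $\epsilon_i=x_i-x_0$. Then $\delta=-\mathbf L\epsilon$, so synchronization is equivalent to $\delta_k\to0$. The performance output is $y_i=\operatorname{col}(Q_i^{1/2}\delta_i,R_i^{1/2}u_i)$, with $Q_i,R_i\succeq0$.

#### 2.2.1 The cooperative benchmark

An *admissible strategy* on a lift makes each control $u_{i,\alpha,k}$ a Borel function of a common random seed and of
$$
(\delta_{\gamma,l}:\ |\gamma|+l\le k). \tag{3}
$$
This is everything that unlimited messages can deliver at one edge per step. The function may depend on the lift, the individual agent, the time and all the models. Adaptive and learning schemes based on these measurements are therefore included.

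The strategy *attains level* $\beta$ if, for each $T$, there is $b_T<\infty$ such that
$$
\mathbb E\sum_{k=0}^{T}\|y_k\|^2\le\beta^2\sum_{k=0}^{T-1}\|w_k\|^2+b_T \tag{4}
$$
for $\delta_0=0$ and every disturbance sequence. The offset allows for the cost of exploration. Define
$$
\beta^\star=\sup_\pi\ \inf\{\beta>0:\ \text{some admissible strategy attains level }\beta\text{ on }\pi\}.
$$
In this benchmark the strategy is chosen after the lift.

#### 2.2.2 The non-cooperative graphical game with prices

A *linear protocol* assigns to each node of $\mathcal G$ a real finite-dimensional controller
$$
\eta_{i,k+1}=A_i^c\eta_{i,k}+B_i^c\delta_{i,k}+\sum_{e\in\mathcal E_i^-}B_e^c\mu_{e,k},\qquad
\operatorname{col}(u_{i,k},\mu_{i,k})=C_i^c\eta_{i,k}+D_i^c\delta_{i,k}. \tag{5}
$$
Every copy of $i$ in every lift uses this controller. The message $\mu_i$ may have dimension zero.

Let $\varrho$ be the supremum over lifts of the closed-loop spectral radius. When $\varrho<1$, let $\Gamma$ be the supremum over lifts of the $\ell_2$ gain from $w$ to $y$.

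An agent affects its neighbors through $s_i=\operatorname{col}(v_i,\mu_i)$. A *price* on edge $e$ is a real square finite impulse response filter $\Psi_e$ with a stable causal inverse. In the local game of node $i$, the system is (2), (5), started at zero. An adversary freely chooses $w_i$ and the incoming signals $s_e$. The cost is
$$
\mathcal J_i=\|y_i\|^2+\sum_{e\in\mathcal E_i^+}\|\Psi_es_i\|^2-\beta^2\|w_i\|^2-\sum_{e\in\mathcal E_i^-}\|\Psi_es_e\|^2. \tag{6}
$$

**Definition 1.** A controller (5) *wins* its game at level $\beta$ if the local closed loop is internally stable and, for some $\varepsilon>0$,
$$
\mathcal J_i\le-\varepsilon\Big(\|w_i\|^2+\sum_{e\in\mathcal E_i^-}\|s_e\|^2\Big)
$$
for all $\ell_2$ inputs. The *minmax value* $\beta^{\rm mm}$ is the infimum of the levels at which all $N$ games can be won, over all message dimensions and prices.

**Remark 1.** For fixed prices, the games are independent output-feedback $H_\infty$ problems. The inputs of game $i$ are $\beta w_i$ and the incoming $\Psi_es_e$. Its outputs are $y_i$ and the outgoing $\Psi_es_i$. The game in Reference [7] has constant weights and no messages, and it does not match the weights across an edge.

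## 3 Solution of the priced game for linear protocols

### 3.1 Static networks

At a fixed frequency, each agent is a pair of complex linear maps
$$
s_i=\sum_{e\in\mathcal E_i^-}M_es_e+M_i^ww_i,\qquad y_i=\sum_{e\in\mathcal E_i^-}C_es_e+C_i^ww_i. \tag{7}
$$
A *certificate at level* $\beta$ consists of matrices $X_e\succeq0$ such that, for every $i$, the form
$$
\|y_i\|^2-\beta^2\|w_i\|^2+\sum_{e\in\mathcal E_i^+}s_i^*X_es_i-\sum_{e\in\mathcal E_i^-}s_e^*X_es_e \tag{8}
$$
is negative definite in $(w_i,(s_e)_{e\in\mathcal E_i^-})$. This forces $X_e\succ0$.

For a tuple $U=(U_e)$ of $D\times D$ matrices, the *$U$-lift* is obtained by tensoring (7) with $I_D$ and imposing $s_e=(I\otimes U_e)s_{o(e)}$. It has the form
$$
s=\mathbf M_Us+\mathbf M^ww,\qquad y=\mathbf C_Us+\mathbf C^ww,\qquad \mathbf M_U=\sum_e\widehat M_e\otimes U_e ,
$$
where $\widehat M_e$ has $M_e$ in block $(t(e),o(e))$ and zeros elsewhere. Permutation tuples give ordinary lifts, for which we write $\mathbf M_\pi$.

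The first lemma is the usual separation argument for scaled small-gain conditions.

**Lemma 1.** If there is no certificate at level $\beta$, then for some tuple of contractions $U$, the $U$-lift has a solution with $(w,s)\ne0$ and $\|y\|\ge\beta\|w\|$.

*Proof.* Let $\Omega_i(X)$ be the matrix of (8). The convex set $\{(\Omega_i(X))_i:X_e\succeq0\}$ misses the open cone of negative definite tuples. So there are $Z_i\succeq0$, not all zero, with $\sum_i\operatorname{tr}(Z_i\Omega_i(X))\ge0$ whenever all $X_e\succeq0$.

Factor $Z_i=V_iV_i^*$ with a common number $D$ of columns. Using these columns as inputs in (7) gives matrices $w_i,s_e,s_i,y_i$ with $D$ columns. Taking $X=0$ gives $\|y\|\ge\beta\|w\|$ for the corresponding stacked signals. Scaling each $X_e$ gives $s_es_e^*\preceq s_{o(e)}s_{o(e)}^*$. Hence $s_e=s_{o(e)}U_e^\top$ for a contraction $U_e$. ∎

**Lemma 2.**

1) The norm and spectral radius of a matrix function holomorphic near a closed polydisc attain their maxima on its torus. For a function holomorphic near the set of tuples of $D\times D$ contractions, they attain their maxima at unitary tuples.

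2) Let $\Phi(U)=M_0\otimes I+\sum_eM_e\otimes U_e$. Suppose each $U_e$ is a permutation matrix whose entries have been multiplied by numbers of modulus at most one. Then $\rho(\Phi(U))\le\sup_P\rho(\Phi(P))$, where $P$ ranges over permutation tuples of all sizes.

*Proof.* **1)** Both quantities are subharmonic in each variable. For the spectral radius this is Vesentini's theorem [23]. For the second assertion, use the singular values of the $U_e$ as variables.

**2)** By part 1 and continuity, we may assume that the multipliers are $q$th roots of unity. Replace each entry $\exp(2\pi\mathrm ij/q)$ by the $j$th power of the cyclic shift of order $q$. This gives a permutation tuple with $U$ as a direct summand. ∎

**Lemma 3.** For each $D$ there is a constant $c$ with the following property. Given $D\times D$ unitaries $U_e$ and $0<\tau<1$, there are $m\le c\tau^{-4D}$, an isometry $V:\mathbb C^D\to\mathbb C^m$ and permutation matrices $P_e$ such that $\|P_eV-VU_e\|\le\tau$ for all $e$.

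*Proof.* See the Appendix. ∎

**Theorem 1.** Let $M_1,\dots,M_d\in\mathbb C^{n\times n}$ and $M=[M_1\ \cdots\ M_d]$. Define
$$
\nu=\inf\Big\{r>0:\ M^*\Big(\sum_eX_e\Big)M\prec r^2\operatorname{diag}(X_1,\dots,X_d)\ \text{for some }X_e\succeq0\Big\}.
$$
Then, over permutation tuples $P$ and unitary tuples $U$ of all sizes,
$$
\sup_P\rho\Big(\sum_eM_e\otimes P_e\Big)=\max_U\rho\Big(\sum_eM_e\otimes U_e\Big)=\nu .
$$
For each $r>\nu$ there is $c_r$ such that $\|(\sum_eM_e\otimes U_e)^k\|\le c_rr^k$ for all $k$ and all tuples of contractions.

*Proof.* See the Appendix. ∎

**Lemma 4.** Suppose $\sup_\pi\rho(\mathbf M_\pi)<1$, and let $\mathbf G_\pi$ be the map $w\mapsto y$. Then $\bar G=\sup_\pi\|\mathbf G_\pi\|$ is finite, and a certificate at level $\beta$ exists if and only if $\bar G<\beta$.

*Proof.* By Theorem 1, $(I-\mathbf M_U)^{-1}$ is bounded uniformly over contractions of all sizes. Hence so is
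$$
\mathbf G_U=\mathbf C^w+\mathbf C_U(I-\mathbf M_U)^{-1}\mathbf M^w .
$$
For unitary $U$, take $P$ and $V$ from Lemma 3, and put $\mathbf V=I\otimes V$. The identity
$$
(I-\mathbf M_P)^{-1}\mathbf V-\mathbf V(I-\mathbf M_U)^{-1}
=(I-\mathbf M_P)^{-1}(\mathbf M_P\mathbf V-\mathbf V\mathbf M_U)(I-\mathbf M_U)^{-1}
$$
gives $\|\mathbf G_P\mathbf V-\mathbf V\mathbf G_U\|=O(\tau)$. Letting $\tau\to0$ yields $\|\mathbf G_U\|\le\bar G$. Lemma 2 extends this bound to contractions.

If $\bar G<\beta$, a solution with $\|y\|\ge\beta\|w\|$ has $w=0$, and then $s=0$. Lemma 1 therefore gives a certificate. Conversely, sum a certificate over the agents of a lift. The edge terms cancel, leaving $\|y\|^2\le(\beta^2-\varepsilon)\|w\|^2$ with $\varepsilon>0$ independent of the lift. ∎

### 3.2 Linear protocols

**Theorem 2.** For a linear protocol and $\beta>0$, the following statements are equivalent:

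1) $\varrho<1$ and $\Gamma<\beta$;

2) there are prices for which every controller of the protocol wins its local game at level $\beta$.

Moreover, $\varrho<1$ alone implies $\Gamma<\infty$.

*Proof.* With $w=0$, write the local closed loop as $\chi_{i,k+1}=F_i\chi_{i,k}+\sum_eG_es_{e,k}$ and $s_i=H_i\chi_i$. At frequency $z$, the local transfer matrices form a static network with
$$
M_e(z)=H_{t(e)}(zI-F_{t(e)})^{-1}G_e .
$$
Let $\mathbf F_\pi(\theta)$ be the closed-loop matrix of a lift with every $P_e$ replaced by $\theta P_e$. For $|z|>\max_i\rho(F_i)$,
$$
\det(zI-\mathbf F_\pi(\theta))=\det(I-\theta\mathbf M_\pi(z))\prod_i\det(zI-F_i)^m. \tag{9}
$$
By Parseval's identity, statement 2 says that all $F_i$ are Schur and that $X_e(z)=\Psi_e(z)^*\Psi_e(z)$ is a certificate at every $|z|=1$.

**1) ⇒ 2).** Lemma 2 gives $\rho(\mathbf F_\pi(\theta))\le\varrho$ for $|\theta|\le1$. Taking $\theta=0$ shows that $\rho(F_i)\le\varrho$. Equation (9) then gives $\rho(\mathbf M_\pi(z))<1$ for $|z|>\varrho$.

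Fix $r\in(\varrho,1)$. The function $z\mathbf M_\pi(z)$ is holomorphic on $|z|\ge r$, including infinity. By the maximum principle, its spectral radius is at most $r$ there. Thus $\sup_\pi\rho(\mathbf M_\pi(z))\le r$ on the unit circle, and Lemma 4 gives a certificate at each point of the circle.

A certificate remains valid at nearby frequencies, and the certificates at one frequency form a convex set. A partition of unity therefore gives continuous certificates $X_e(z)$. Since the data are real, we may average $X_e(z)$ with $\overline{X_e(\bar z)}$. Fejér means of high order then give certificates that are positive definite trigonometric polynomials with real coefficients. The matrix Fejér–Riesz theorem factors them as $\Psi_e^*\Psi_e$, where each $\Psi_e$ is a price.

If only $\varrho<1$ is assumed, Lemma 4 gives each frequency a certificate at some finite level. By compactness one level serves all frequencies, so $\Gamma<\infty$.

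**2) ⇒ 1).** Set $w_i=0$ in (8) and discard $\|y_i\|^2$. By strictness and compactness, there are $q<1$ and $r\in(\max_i\rho(F_i),1)$ such that, for all $|z|=1$,
$$
\sum_{e\in\mathcal E_i^+}s_i^*X_e(z)s_i\le q^2\sum_{e\in\mathcal E_i^-}s_e^*X_e(z)s_e
\quad\text{when }s_i=\sum_{e\in\mathcal E_i^-}M_e(rz)s_e .
$$
Summing over a lift shows that $\mathbf M_\pi(rz)$ contracts the seminorm $(\sum_es_{o(e)}^*(X_e(z)\otimes I)s_{o(e)})^{1/2}$ by the factor $q$. It also annihilates every vector of seminorm zero. Its spectral radius is therefore at most $q$.

The maximum principle extends this bound from the circle of radius $r$ to its exterior. Equation (9) now gives $\varrho\le r$. All signals driven by $w\in\ell_2$ thus lie in $\ell_2$. Summing (6) over the agents cancels the prices and gives $\Gamma^2\le\beta^2-\varepsilon$. ∎

## 4 Optimality of minmax among all strategies

**Assumption 2.** For every $i$, the pair $(A,B_i)$ is stabilizable, $Q_i\succ0$, $R_i\succ0$, and $E_i$ has full row rank.

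This assumption is used throughout the section. Put
$$
\kappa=\max_i\|E_i^+\|\Big(\|\mathcal L^{-1}\|\max_i\|AQ_i^{-1/2}\|+\max_i\|B_iR_i^{-1/2}\|\Big).
$$

### 4.1 Finite-horizon policies

Define the innovation $\xi_{k+1}=-\mathbf L\mathbf Ew_k$. Then
$$
\delta_{k+1}=\mathbf A\delta_k-\mathbf L\mathbf Bu_k+\xi_{k+1}. \tag{10}
$$
For each agent, let $\mathcal I_{i,k}$ be the vector $(\xi_{\gamma,l}:\ l\ge1,\ |\gamma|+l\le k)$.

Under an admissible strategy with $\delta_0=0$, both $\delta_{i,k}$ and $u_{i,k}$ are functions of $\mathcal I_{i,k}$ and the seed. This follows by induction from (3) and (10), because $\mathcal I_{\gamma,l}$ is a subvector of $\mathcal I_{i,k}$ whenever $|\gamma|+l\le k$.

A *path policy* of horizon $T$ is a rule
$$
u_{i,0}=0,\qquad u_{i,k}=K_{i,k}\mathcal I_{i,k}\quad(1\le k\le T),
$$
whose matrices depend on neither the lift nor the sheet. Let $\beta_T$ be the infimum of the numbers $\beta$ for which some path policy satisfies
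$$
\sum_{k=1}^T\|y_k\|^2\le\beta^2\sum_{k=0}^{T-1}\|w_k\|^2 \tag{11}
$$
on every lift and for every $w$.

**Lemma 5.** For every $T$, one has $\beta_T\le\beta^\star$.

*Proof.* Let $\beta>\beta^\star$. For a lift $\pi$ and disturbance $w$, let $f_{\pi,w}(K)$ be the left side of (11) minus the right side. This is a convex quadratic function of the policy matrices $K$.

**Step 1: $\inf_Kf_{\pi,w}(K)\le0$ for every $(\pi,w)$.** Let $\pi$ have $m$ sheets. Form the lift $\hat\pi$ whose sheets are the permutations $\sigma$ of $\{1,\dots,m\}$, with $\hat\pi_e(\sigma)=\pi_e\circ\sigma$. Choose a strategy attaining level $\beta$ on $\hat\pi$. Drive it with
$$
\hat w_{i,\sigma}=\sum_{\alpha=1}^m\phi_\alpha w_{i,\sigma(\alpha)},
$$
where $\phi$ is a standard Gaussian vector independent of the seed. Then $\mathbb E\|\hat w\|^2=m!\,\|w\|^2$. By (4) and Assumption 2, the resulting errors and controls are square integrable up to time $T$.

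Map random signals on $\hat\pi$ to deterministic signals on $\pi$ by
$$
(\mathcal P\hat f)_{i,\alpha}=\frac1{m!}\sum_\sigma\mathbb E\big[\phi_{\sigma^{-1}(\alpha)}\hat f_{i,\sigma}\big].
$$
We have $\mathcal P\hat w=w$. The substitution $\sigma\mapsto\pi_e\circ\sigma$ shows that $\mathcal P$ commutes with passing to the neighbor along $e$. It also commutes with the node matrices, so it maps solutions of (2) to solutions of (2). Jensen's and Bessel's inequalities give
$$
\|\mathcal P\hat y\|^2\le\frac1{m!}\mathbb E\|\hat y\|^2\le\beta^2\|w\|^2+\frac{b_T}{m!}. \tag{12}
$$

We next check that $\mathcal P\hat u$ comes from a path policy. The information vector of agent $(i,\sigma)$ at time $k$ is $J\phi$, where column $\alpha$ of $J$ is $\mathcal I_{i,\sigma(\alpha),k}$. The centered vector $(I-J^+J)\phi$ is independent of $J\phi$ and the seed jointly. Hence
$$
\mathbb E[\hat u_{i,\sigma,k}\phi^\top]=K_{i,\sigma,k}J,\qquad K_{i,\sigma,k}:=\mathbb E[\hat u_{i,\sigma,k}\phi^\top]J^+ .
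$$
It follows that $(\mathcal P\hat u)_{i,\alpha,k}=K_{i,k}\mathcal I_{i,\alpha,k}$, where $K_{i,k}$ is the average of $K_{i,\sigma,k}$ over $\sigma$. Also $\mathcal P\hat u_0=0$, since $\hat u_0$ depends only on the seed.

By (12), $\inf_Kf_{\pi,w}\le b_T/m!$. Apply this to $\lambda w$, use $f_{\pi,\lambda w}=\lambda^2f_{\pi,w}$, and let $\lambda\to\infty$. This proves the step.

**Step 2: one policy serves all $(\pi,w)$.** The functions $f_{\pi,w}$ form a convex cone, because disturbances can be scaled and lifts can be combined by disjoint union.

Work modulo the subspace of policies that give $u=0$ for every $(\pi,w)$. The policy space is finite-dimensional, so finitely many pairs $(\pi,w)$ determine this subspace. Since $R_i\succ0$, the sum $f_0$ of their functions is coercive on the quotient.

Take any finite family $f_0,\dots,f_p$ from the cone. The function $\max_jf_j$ attains its minimum. If this minimum were some $\varepsilon>0$, convex separation would give a convex combination of the $f_j$ that is at least $\varepsilon$ everywhere. That contradicts Step 1.

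The closed sets $\{f_{\pi,w}\le0\}$ thus have the finite intersection property within the compact set $\{f_0\le0\}$. A common point satisfies (11). ∎

### 4.2 Time-invariant implementation

**Lemma 6.** Suppose a path policy satisfies (11) on every lift, and $q=\kappa\beta/\sqrt T<1$. Then there is a linear protocol with
$$
\varrho\le q^{1/T},\qquad \Gamma\le\frac{\beta}{1-q}.
$$

*Proof.* Write the response of the path policy as
$$
\delta_k=\sum_{l=1}^k\Phi_{k,l}\xi_l,\qquad u_k=\sum_{l=1}^k\Theta_{k,l}\xi_l .
$$
Here $\Phi_{l,l}=I$ and $\Phi_{k+1,l}=\mathbf A\Phi_{k,l}-\mathbf L\mathbf B\Theta_{k,l}$ for $l\le k\le T$. Both $\Phi_{k,l}$ and $\Theta_{k,l}$ use only paths of length at most $k-l$, with coefficients independent of the lift and the sheet.

For $0\le h<T$, define
$$
\bar\Phi_h=\frac1T\sum_{l=1}^{T-h}\Phi_{l+h,l},\qquad
\bar\Theta_h=\frac1T\sum_{l=1}^{T-h}\Theta_{l+h,l},\qquad
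\Delta_h=\frac1T\Phi_{T+1,T-h},
$$
and put $\bar\Phi_T=0$. Then
$$
\bar\Phi_0=I,\qquad \mathbf A\bar\Phi_h-\mathbf L\mathbf B\bar\Theta_h=\bar\Phi_{h+1}+\Delta_h. \tag{13}
$$

**The protocol.** Following the realization in Reference [22], set
$$
\psi_k=\delta_k-\sum_{h=1}^{T-1}\bar\Phi_h\psi_{k-h},\qquad u_k=\sum_{h=0}^{T-1}\bar\Theta_h\psi_{k-h}. \tag{14}
$$
Each agent stores and sends the list $(\psi_{\gamma,k-h}:\ |\gamma|\le h<T)$. Every entry with $h\ge1$ is copied from the preceding list of the agent or of one neighbor. The entry with $h=0$ is computed from (14). The protocol therefore has the form (5).

Equations (10), (13) and (14) give
$$
\psi_{k+1}=\xi_{k+1}+\sum_{h=0}^{T-1}\Delta_h\psi_{k-h}. \tag{15}
$$

**The residual term.** Since $\mathbf L\mathbf E$ is onto, $|\xi|_*=\min\{\|w\|:-\mathbf L\mathbf Ew=\xi\}$ is a norm. By (11), the finite-horizon map $\xi\mapsto y$ has gain at most $\beta$ when its input is measured in this norm. By (1),
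$$
|\mathbf A\delta-\mathbf L\mathbf Bu|_*\le\kappa\|y\| .
$$
The sum in (15) equals $(\mathbf A\delta_T-\mathbf L\mathbf Bu_T)/T$, evaluated on the finite-horizon response to $\psi_{k-T+1},\dots,\psi_k$. Therefore
$$
\Big|\sum_{h=0}^{T-1}\Delta_h\psi_{k-h}\Big|_*^2\le\frac{q^2}{T}\sum_{h=0}^{T-1}|\psi_{k-h}|_*^2. \tag{16}
$$

**Stability.** From any initial state, all stored entries equal the true past values after $T$ steps. From then on (15) holds, and the closed-loop state is a linear function of the last $T$ values of $\psi$. An eigenvalue $z\ne0$ thus gives a nonzero solution of (15) proportional to $z^k$, with $\xi=0$. By (16), $1\le q\max(1,|z|^{-T})$. Hence $|z|\le q^{1/T}$.

**Gain.** From zero initial state, summing (16) over time gives
$$
\|\psi\|_*\le\frac{\|\xi\|_*}{1-q}\le\frac{\|w\|}{1-q},
$$
where $\|\cdot\|_*$ is the $\ell_2$ norm built from $|\cdot|_*$.

Cut the time axis into consecutive windows of length $T$, and apply the finite-horizon map $\xi\mapsto y$ separately in each window. The resulting operator has gain at most $\beta$. By the definitions of $\bar\Phi_h$ and $\bar\Theta_h$, the map $\psi\mapsto y$ is the average of these operators over the $T$ window offsets. So $\|y\|\le\beta\|\psi\|_*$. ∎

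### 4.3 The value of the game

**Theorem 3.** Under Assumptions 1 and 2, the following statements hold.

1) $\displaystyle\beta^{\rm mm}=\beta^\star=\lim_{T\to\infty}\beta_T$, with values in $[0,\infty]$.

2) The number $\beta_T^2$ is the infimum of a semidefinite program determined by $\mathcal G$, the agent data and $T$. Whenever $\kappa\beta_T<\sqrt T$,
$$
\beta_T\le\beta^\star\le\frac{\beta_T}{1-\kappa\beta_T/\sqrt T}. \tag{17}
$$

3) The common value is finite if and only if $\rho(A)\rho(W)<1$.

*Proof.* **1)** A linear protocol is admissible on every lift, so Theorem 2 gives $\beta^\star\le\beta^{\rm mm}$. Lemma 5 gives $\beta_T\le\beta^\star$.

Suppose $\kappa\beta_T<\sqrt T$. Apply Lemma 6 with $\beta$ slightly above $\beta_T$, and apply Theorem 2 to the resulting protocol. Letting $\beta\downarrow\beta_T$ yields
$$
\beta^{\rm mm}\le\frac{\beta_T}{1-\kappa\beta_T/\sqrt T}.
$$
Hence $\beta^{\rm mm}\le\liminf_T\beta_T$, which is trivial if the right side is infinite. This proves part 1 and (17).

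**2)** Represent the finite-horizon problem as a static network (7). The local disturbance is the block $(w_{i,0},\dots,w_{i,T-1})$. Let $s_i$ list these blocks along all paths of length less than $T$ ending at the agent. It is a fixed linear function of the local block and the incoming lists, and $\mathbf M_\pi$ is nilpotent.

The outputs up to time $T$ depend only on disturbances along paths of length at most $T$. They are therefore linear in the local block and the incoming lists, with coefficients affine in $K$. By Lemma 4, $\beta_T<\beta$ exactly when (8) is feasible in $(K,X)$. A Schur complement makes this a linear matrix inequality in $(K,X,\beta^2)$.

**3)** Suppose $\rho(A)\rho(W)<1$. Choose $S_i$ with $A+B_iS_i$ Schur, and use a distributed observer of the type in Reference [24]:
$$
\hat\epsilon_{i,k+1}=\frac1{c_i}A\Big(\sum_{e\in\mathcal E_i^-}a_e\hat\epsilon_{e,k}-\delta_{i,k}\Big)+B_iu_{i,k},\qquad u_i=S_i\hat\epsilon_i .
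$$
With $\tilde\epsilon=\epsilon-\hat\epsilon$, the closed loop is
$$
\tilde\epsilon_{k+1}=(W_\pi\otimes A)\tilde\epsilon_k+\mathbf Ew_k,\qquad
\epsilon_{i,k+1}=(A+B_iS_i)\epsilon_{i,k}-B_iS_i\tilde\epsilon_{i,k}+E_iw_{i,k}.
$$
By (1), its gain is bounded uniformly over lifts. Hence $\beta^\star<\infty$.

Conversely, suppose $\beta^\star<\infty$. For each $T$, take a path policy satisfying (11) with $\beta=\beta^\star+1$. Consider lifts in which all $\pi_e$ equal one cyclic shift. On a Fourier mode, every $P_e$ acts as the same root of unity $\zeta$.

On this mode, inject the single innovation $\xi_1=-(\operatorname{diag}(c_i)\otimes I)x$, which is possible because $E_i$ has full row rank. Then
$$
\epsilon_{h+1}(\zeta)=\big((I-\zeta W)^{-1}\otimes A^h\big)x+\sum_{k=1}^h\mathbf A^{h-k}\mathbf Bu_k(\zeta).
$$
The control $u_k(\zeta)$ is a polynomial of degree at most $k-1$. So the coefficient of $\zeta^h$ in $\epsilon_{h+1}$ is $(W\otimes A)^hx$.

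By (1) and (11), $\sum_{h<T}\|\epsilon_{h+1}(\zeta)\|^2\le c\|x\|^2$, with $c$ independent of $T$ and $\zeta$. Continuity extends this to all $|\zeta|=1$. Parseval's identity gives $\sum_{h<T}\|(W\otimes A)^hx\|^2\le c\|x\|^2$ for all $T$ and $x$. Hence $\rho(W\otimes A)<1$. ∎

**Remark 2.** The theorem compares worst cases over lifts. A design tailored to one particular graph can do better on that graph. The prices are computed off-line from $\mathcal G$ and the models. The message dimension and the size of the semidefinite program do not depend on the lift, but may grow exponentially with $T$.

## 5 Examples

### 5.1 Unmatched weights need not synchronize

Take two scalar followers that listen to each other and to the leader, all with unit edge weights. Let $A=3$ and $B_i=E_i=1$, with unit cost weights. For a large attenuation level, the local games of Reference [7] are solvable and the matrix inequality in its Lemma 3 holds.

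By symmetry, both agents obtain the same feedback $u_i=K\delta_i$. The network eigenvalues are $3-K$ and $3-3K$, and no $K$ puts both inside the unit disc. The stability argument in that lemma concerns each agent's loop with its hypothetical worst-case neighbors. It does not establish synchronization with the actual neighbors.

### 5.2 Directed rings

Let $\mathcal G$ have one node, a loop of weight $\omega\in(0,1)$, and pinning gain $g=1-\omega$. Its lifts are unions of directed rings. Take $A=a$, $B=E=Q=1$ and $R=0$, with $\omega|a|<1$. Here we consider linear protocols without messages. Define
$$
h_\beta(z)=\omega|z-a|+\frac{1-\omega^2}{\beta}.
$$

**Proposition 1.** The value of the priced game without messages is the unique root $\beta_0$ of
$$
\int_0^{2\pi}\log h_{\beta_0}(e^{\mathrm i\theta})\,d\theta=0. \tag{18}
$$
For $a=1$, one has $\beta_0\sim\frac2\pi\log\frac1g$ as $g\to0$, whereas every static feedback with $\varrho<1$ has $\Gamma\ge(8g)^{-1/2}$.

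*Proof.* As $\beta$ increases, the mean of $\log h_\beta$ decreases strictly from $+\infty$ to $\log(\omega\max(1,|a|))<0$. So the root exists and is unique. By Theorem 2, it suffices to minimize $\Gamma$ subject to $\varrho<1$.

Let $u=K(z)\delta$ and $S=(z-a+(1-\omega^2)K)^{-1}$. On the spatial mode $\zeta$, the transfer function from $w$ to $\delta$ is
$$
-\frac{(1-\omega^2)S}{1+\omega\chi(z-a)S},\qquad \chi=\frac{\zeta-\omega}{1-\omega\zeta}.
$$
By Lemma 2, stability and the gain bound extend to all $|\zeta|\le1$, that is, to all $|\chi|\le1$. The case $\chi=0$ shows that $S$ is stable. The gain is at most $\beta$ exactly when $|S|h_\beta\le1$ on the unit circle. Since $zS(z)\to1$ at infinity, Jensen's inequality gives $\int\log|S|\ge0$. Hence $\beta\ge\beta_0$.

Conversely, let $\beta>\beta_0$. Approximate $h_\beta^{-2}$ from below by a positive even trigonometric polynomial and factor it. After normalization, this gives a real polynomial $f$ in $z^{-1}$ with no zeros in $|z|\ge1$, with $f(\infty)=1$, and with $|f|h_\beta<1$ on the circle.

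The controller $K=(z/f-z+a)/(1-\omega^2)$ is proper and stable, and gives $S=f/z$. By the maximum principle, $|\omega(z-a)S|<1$ on $|z|\ge1$. Every mode $|\zeta|\le1$ is therefore stable. Compactness gives $\varrho<1$, and $\Gamma\le\beta$.

For $a=1$, put $\varepsilon=(1-\omega^2)/(\omega\beta_0)$. Equation (18) becomes
$$
\frac1\pi\int_0^\pi\log\Big(1+\frac{\varepsilon}{2\sin(\theta/2)}\Big)d\theta=\log\frac1\omega .
$$
The left side is asymptotic to $(\varepsilon/\pi)\log(1/\varepsilon)$. Thus $\varepsilon\sim\pi g/\log(1/g)$, which gives the stated behavior of $\beta_0$.

For a static gain, put $k=(1-\omega^2)K$. Stability at $\zeta=-1$ gives $0<k<2g$. With $s=|z-1|$, we have $|S|^{-2}=k^2+(1-k)s^2\le4g^2+s^2$. Hence
$$
\frac{1-\omega^2}{\Gamma}\le|S|^{-1}-\omega s\le gs+\frac{2g^2}{s}.
$$
Taking $s=\sqrt{2g}$ proves the last assertion. ∎

## 6 Conclusions

In the worst case over directed lifts, minmax games with matched dynamic prices describe every linear protocol that has a uniform stability margin. With neighbor messages and under Assumption 2, their value also equals the best level available to arbitrary causal strategies that know the network. In this setting, treating neighbors as adversaries costs nothing in worst-case attenuation.

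The comparison with nonlinear strategies is not established here when messages are forbidden or the disturbance matrices are rank deficient. Lifts that preserve two-way links, and learning the prices from data, are also left for further work.

## 7 Appendix

***Proof of Lemma 3.*** We use a quantitative form of Lax's matching argument [25]. Let $\Lambda$ be the set of Gaussian-integer points in the ball of radius $R$ in $\mathbb C^D$. It is invariant under coordinate permutations and under multiplying one coordinate by $\mathrm i$. Hence $\sum_{x\in\Lambda}xx^*=\lambda I$, with $\lambda$ of order $R^{2D+2}$. The map $(Vf)(x)=x^*f/\sqrt\lambda$ is an isometry from $\mathbb C^D$ into $\mathbb C^\Lambda$.

Consider the unit cubes centered at lattice points. The images under $U_e^*$ of any $k$ cubes have total volume $k$, so they meet at least $k$ lattice cubes. Hall's theorem gives an injection $\sigma_e$ from $\Lambda$ into the lattice with $\|\sigma_e(x)-U_e^*x\|\le\sqrt{2D}$.

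Points with $\|x\|\le R-\sqrt{2D}$ are mapped into $\Lambda$. Extend this restriction to a permutation $\pi_e$ of $\Lambda$. There are $O(R^{2D-1})$ remaining points, each with error at most $2R$. Therefore
$$
\|P_eV-VU_e\|^2\le\frac1\lambda\sum_{x\in\Lambda}\|\pi_e(x)-U_e^*x\|^2=O(1/R).
$$
All constants depend only on $D$. Take $R$ to be a sufficiently large multiple of $\tau^{-2}$. Then $m=|\Lambda|=O(\tau^{-4D})$. ∎

***Proof of Theorem 1.*** Write $\mathbf M_U=\sum_eM_e\otimes U_e$. The first step is known in substance [13,14].

**Step 1: unitary tuples.** Let $r>\nu$, choose feasible $X_e$, and put $Y=\sum_eX_e\succ0$. For contractions $U_e$,
$$
\|\mathbf M_Us\|_{Y\otimes I}^2\le r^2\sum_e\|(I\otimes U_e)s\|_{X_e\otimes I}^2\le r^2\|s\|_{Y\otimes I}^2 ,
$$
where $\|s\|_Z^2=s^*Zs$. This proves the power bound and $\rho(\mathbf M_U)\le\nu$.

If $\nu=0$, the proof is complete. Otherwise rescale so that $\nu=1$. The strict inequality defining $\nu$ is infeasible at $r=1$. Apply Lemma 1 to one node with $d$ loops and no signals $w,y$. It gives contractions for which $\mathbf M_U$ has eigenvalue $1$. Lemma 2 then gives a unitary tuple with spectral radius $1$. Thus $\nu$ is the maximum over unitaries.

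**Step 2: reduction to an irreducible tuple.** Put the $M_e$ simultaneously in block triangular form with irreducible diagonal blocks. For each $U$, the spectral radius of $\mathbf M_U$ is the maximum over these blocks. By Step 1, we may therefore assume that the tuple is irreducible and $\nu=1$.

By Burnside's theorem, the products of the $M_e$ and the identity span $\mathbb C^{n\times n}$. The nonempty products span a nonzero ideal, so they also span $\mathbb C^{n\times n}$. Choose a basis from them. It follows that there are $h_0$ and $c_0>0$ such that every $n\times n$ matrix $Z$ admits a product $\Pi=M_{e_h}\cdots M_{e_1}$, with $1\le h\le h_0$, satisfying
$$
\rho(\Pi Z)\ge\frac1n|\operatorname{tr}(\Pi Z)|\ge c_0\|Z\|. \tag{19}
$$

**Step 3: a long transient on a small lift.** Fix unitaries $U_e$ of size $D$ and a unit vector $x$ with $\mathbf M_Ux=\lambda x$ and $|\lambda|=1$. Let $\varepsilon>0$, and apply Lemma 3 with $\tau=\exp(-2\varepsilon L)$. The resulting permutations have size $m\le c\exp(8D\varepsilon L)$.

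The unit vector $\hat x=(I\otimes V)x$ satisfies $\|(\mathbf M_P-\lambda I)\hat x\|=O(\tau)$. The power bound with $r=\exp\varepsilon$ gives
$$
\|\mathbf M_P^L\hat x-\lambda^L\hat x\|\le\sum_{k=0}^{L-1}\|\mathbf M_P^k\|\,\|(\mathbf M_P-\lambda I)\hat x\|=O\big(L\exp(-\varepsilon L)\big).
$$
For large $L$, therefore, $\|\mathbf M_P^L\|\ge1/2$. Some $n\times n$ block $Z$ of $\mathbf M_P^L$, from a sheet $\alpha$ to a sheet $\alpha'$, has $\|Z\|\ge1/(2m)$.

**Step 4: closing the transient into a loop.** Choose $\Pi$ from (19). Arrange $L+h$ layers, each with $m$ sheets, in a cycle. Define matrices $S_e$ that map each layer to the next, as follows.

- In each of the first $L$ transitions, $S_e$ acts as $P_e$.
- In transition $L+1$, the matrix $S_{e_1}$ sends sheet $\alpha'$ to sheet $\alpha$.
- In transition $L+j$, for $2\le j\le h$, the matrix $S_{e_j}$ sends sheet $\alpha$ to sheet $\alpha$.

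All other entries are zero. Each $S_e$ is a permutation matrix with some entries set to zero.

The subspace $\mathbb C^n$ at sheet $\alpha$ of the initial layer is invariant under $\mathbf M_S^{L+h}$, which acts on it as $\Pi Z$. Lemma 2 and (19) give
$$
\sup_P\rho(\mathbf M_P)\ge\rho(\mathbf M_S)\ge\Big(\frac{c_0}{2m}\Big)^{1/(L+h)} .
$$
Letting $L\to\infty$ gives the lower bound $\exp(-8D\varepsilon)$. Since $D$ is fixed and $\varepsilon$ is arbitrary, the supremum is at least $1=\nu$. ∎
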